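\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\sign}{sign}

\title{Minimax optimality of zero-variance discriminant analysis under unknown dependence and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-variance discriminant analysis (ZVD) looks for discriminant vectors in the null space of the within-class covariance matrix. It is usually viewed as a way around a singular matrix. We ask whether there is a statistical problem for which this null space is the right object, and show that there is: classification when the covariance matrix of the \emph{observations} is arbitrary and unknown. This model includes serial dependence, batch effects, and multivariate Cauchy data. We show that ZVD and its penalized versions carry out generalized least squares without knowing this covariance, and that ZVD is exactly minimax in the balanced, isotropic, two-class case. For sparse discriminant vectors and an unknown, well-conditioned feature covariance, we determine the minimax rates of both estimation and classification, and attain them with a convex relaxation of the method of Ames and Hong. With $n$ observations and $p>n-2$ features, unknown dependence multiplies the squared estimation error by $p/(p-n+2)$ and adds $(n-2)/p$ to the excess misclassification rate, up to constants.
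\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) separates labeled data along directions in which the class means are far apart relative to the spread within classes. When features outnumber observations, there are directions in which the training data have no within-class spread at all. \emph{Zero-variance discriminant analysis} (ZVD) \cite{krz} uses only these directions, and the method SZVD of Ames and Hong \cite{AH} adds an $\ell_1$-penalty to select features.

One experiment in \cite{AH} has a curious outcome. Simulation~3 there draws data from multivariate Cauchy distributions. With four classes and identity scatter matrix, three competing penalized methods misclassify between 63\% and 69\% of the test data, while ZVD and SZVD misclassify 21\% and 25\%. Neither method was designed to be robust. Both are computed from sample means and covariances, and a Cauchy sample mean is no more accurate than one observation. This suggests a question: \emph{what does the zero-variance constraint protect against, and can any method protect against it more cheaply?}

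We begin with the model. The rows of $X\in\R^{n\times p}$ are the observations, $Y\in\{0,1\}^{n\times k}$ indicates their membership in $k$ nonempty classes of sizes $n_1,\dots,n_k$, and the rows of $M$ are the class centers $\mu_1,\dots,\mu_k$. We suppose that
\begin{equation}\label{eq:model}
X=YM+K^{1/2}Z\Sigma^{1/2},
\end{equation}
where $Z$ has independent standard normal entries. The feature covariance $\Sigma$ and the row covariance $K$ are positive definite and unknown. No structure is imposed on $K$. By conditioning, we may also let $K$ be random and independent of $Z$. Random diagonal $K$ yields all scale mixtures of normals, including the multivariate $t_\nu$ distribution for every $\nu>0$.

The sample class means $\hat\mu_i$ are the rows of $\hat M=(Y^TY)^{-1}Y^TX$, and the within-class covariance matrix is $W=\frac1n(X-Y\hat M)^T(X-Y\hat M)$. Someone who knew $K$ would use instead the generalized least squares (GLS) estimate
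\[
\tilde M=V(K)\,Y^TK^{-1}X,\qquad V(K)=(Y^TK^{-1}Y)^{-1}.
\]
The $k\times k$ matrix $V(K)$ measures the accuracy of this oracle; for example, $V(I)=\Diag(1/n_i)$. Throughout we put
\[
m=n-k,\qquad d=p-m,
\]
and assume that $1\le m<p$ and $p\ge3$. Then $\Null(W)$ has dimension $d$ almost surely. We write $P$ for the orthogonal projection onto $\Null(W)$, and $Q=I-P$. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

Our answer has three parts. First, the joint law of $P$ and the projected means $\hat MP$ depends on $K$ only through $V(K)$ (Theorem~\ref{thm:law}). This elementary fact explains how a zero-variance method can survive Cauchy data.

Second, these two statistics are enough for optimal sparse discriminant analysis. This is our main result. Consider two classes, an $s$-sparse Fisher direction with $2\le s\le\sqrt p$, a well-conditioned $\Sigma$, and any $K$ with $V(K)\preceq vI$. Put
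\begin{equation}\label{eq:psi}
\psi=s\log p\,\Big(v+\frac1m\Big).
\end{equation}
For independent, balanced Gaussian samples, $\psi$ is the familiar rate $s\log p/n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax rates with unknown $K$ are
\[
\min\Big\{1,\ \frac pd\,\psi\Big\}\ \text{ for the direction},\qquad
\min\Big\{1,\ \frac mp+\psi\Big\}\ \text{ for classification}.
\]
In particular, once $p\ge2n$, complete ignorance of $K$ costs only a constant factor in estimating the direction. One convex program attains both rates without knowing $s$, $v$, or $K$.

Third, unpenalized ZVD is exactly minimax, at every sample size with $m<p$, for two classes with $\Sigma=I$ and $V(K)=vI$ (Theorem~\ref{thm:exact}).

Section~\ref{sec:lda} reviews earlier work and introduces our estimator. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds.

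\section{Linear Discriminant Analysis with Dependent and Heavy-Tailed Observations}\label{sec:lda}

\subsection{Zero-Variance Discriminant Analysis}

Let $B=\frac1n\sum_in_i(\hat\mu_i-\bar x)(\hat\mu_i-\bar x)^T$, where $\bar x=\frac1n\sum_in_i\hat\mu_i$. Given weights $\sigma_j$ and an orthogonal matrix $D$, Ames and Hong \cite{AH} consider
\begin{equation}\label{eq:szvd}
\max_w\Big\{\tfrac12w^TBw-\gamma\sum_{j=1}^p\sigma_j|(Dw)_j|\ :\ Ww=0,\ \|w\|\le1\Big\},
\end{equation}
which they treat by the alternating direction method of multipliers (ADMM). The case $\gamma=0$ is the ZVD of Krzanowski et al.\ \cite{krz}. For two classes its solution is proportional to
\[
u=P(\hat\mu_1-\hat\mu_2),
\]
the maximal data piling direction of Ahn and Marron \cite{AM}. A discriminant vector $w$ defines the nearest centroid rule
\begin{equation}\label{eq:rule}
f_w(x_0)=1\ \text{ if }\ w^T\Big(x_0-\frac{\hat\mu_1+\hat\mu_2}2\Big)\ge0,\qquad f_w(x_0)=2\ \text{ otherwise}.
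\end{equation}

ZVD is a form of minimum norm interpolation. For independent observations, interpolation is known to be rate optimal and robust in certain Gaussian mixtures \cite{MNS}, to succeed for classes of non-Gaussian mixtures \cite{HVZ}, and to be nearly necessary in certain regression problems \cite{CDK}. In regression, Shen et al.\ \cite{SSDS} give a Gauss--Markov theorem for the interpolator that does not require homoskedastic errors, and Atanasov et al.\ \cite{AZP} compute the limiting risk of ridge estimators with correlated samples. Our Theorem~\ref{thm:law} is in the same spirit. We know of no earlier minimax theory for discriminant analysis in which the row covariance is unrestricted.

\subsection{Sparse and Robust Discriminant Analysis}

For two classes, put $\delta=\mu_1-\mu_2$ and let $\beta=\Sigma^{-1}\delta$ be the Fisher direction. Cai and Liu \cite{CL} and Mai et al.\ \cite{MYZ} estimate a sparse $\beta$ from the approximate equation $W\beta\approx\hat\mu_1-\hat\mu_2$. For independent Gaussian data, Cai and Zhang \cite{CZ} established the minimax rate $s\log p/n$. Under \eqref{eq:model}, both sides of this equation can be arbitrarily inaccurate even when $V(K)$ is small.

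Two remedies are closest to our work. For heavy tails, Zhuang and Feng \cite{ZF} substitute spatial medians and spatial sign covariances. They treat general elliptical laws, under conditions on the inverse radius, but require independent, identically distributed observations in each class. For dependence, whose importance was stressed by Efron \cite{Efron} and by Allen and Tibshirani \cite{AT}, Hornstein et al.\ \cite{HFSZ} estimate mean differences by plugging an estimate of $K^{-1}$ into GLS. They allow subgaussian $Z$, but rely on sparsity of $K^{-1}$. We do not estimate $K$, and we need no sparsity, mixing, or conditioning assumption on it.

\subsection{Relaxed Zero-Variance Discriminant Analysis}

Almost surely, every nonzero vector in $\Null(W)$ has more than $m$ nonzero entries. To estimate a sparser vector we penalize the distance to $\Null(W)$ instead of requiring it to vanish. We call the resulting method \emph{relaxed zero-variance discriminant analysis} (RZVD):
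\begin{equation}\label{eq:rzvd}
\hat y\in\arg\min_{y\in\R^p}\Gamma(y),\qquad \Gamma(y)=\tfrac12\|Qy\|^2-u^Ty+\gamma\|y\|_1,
\end{equation}
where, for a constant $C_0$,
\begin{equation}\label{eq:gamma}
\gamma=C_0\sqrt{\frac{\log p}{p}}\,\Big(\|u\|+\sqrt{\frac dm}\Big).
\end{equation}
We put $\hat y=0$ if there is no minimizer. The vector $\hat y$ estimates the direction of $\beta$. To classify, we use \eqref{eq:rule} with the zero-variance vector $\hat w=P\hat y$.

If the columns of $N$ are an orthonormal basis of $\Null(W)$, then \eqref{eq:rzvd} is equivalent to minimizing $-u^TNx+\gamma\|y\|_1+\frac12\|Nx-y\|^2$ over $(x,y)$. This is the augmented Lagrangian of \cite{AH}, with a linear between-class term, no ball constraint, and the multiplier held at zero. Alternating minimization gives
\[
Nx^{t}=Py^t+u,\qquad y^{t+1}_j=\sign\big((Nx^t)_j\big)\max\{|(Nx^t)_j|-\gamma,\,0\}.
\]
This is the proximal gradient method with unit step, so it converges whenever a minimizer exists \cite{CW}. Given an orthonormal basis of $\Range(W)$, a step costs $O(mp)$ operations. Replacing a Gram matrix by the projection onto its range is also the idea behind the Puffer preconditioner of Jia and Rohe \cite{JR}, which was introduced to improve sign recovery by the lasso.

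\section{RZVD: Generalized Least Squares without the Row Covariance}\label{sec:upper}

We first find the distribution of $(P,\hat MP)$, and then use it to bound the error of RZVD.

\subsection{The Distribution of Zero-Variance Discriminants}

\begin{theorem}\label{thm:law}
Under \eqref{eq:model}, there is an $m\times p$ matrix $H$ with independent $N(0,\Sigma)$ rows, independent of $\tilde M$, such that
\[
\Null(W)=\Null(H),\qquad \hat MP=\tilde MP .
\]
Moreover, $\tilde M$ is Gaussian with mean $M$, and the covariance of its rows $i$ and $j$ is $V(K)_{ij}\Sigma$. For fixed $K$, the map $X\mapsto(\tilde M,H)$ is a linear bijection.
\end{theorem}

\begin{proof}
Choose $U\in\R^{n\times m}$ with $U^TY=0$ and $U^TKU=I$, and put $H=U^TX$. The distributional claims follow by computing covariances; independence holds because $V(K)Y^TK^{-1}KU=0$. Each of the equations $Ww=0$ and $Hw=0$ says that $Xw=Ya$ for some $a\in\R^k$, and in that case $\hat Mw=a=\tilde Mw$. In particular, $H=0$ and $\tilde M=0$ force $X=0$, which gives the last claim.
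\end{proof}

For fixed $\gamma$, $\sigma$, and $D$, problem \eqref{eq:szvd} and its projected centroids are functions of $(P,\hat MP)$. Thus SZVD returns what it would return if it were handed the GLS means.

\begin{corollary}\label{cor:t}
Suppose that the observations are independent multivariate $t_\nu$ with scatter matrix $\Sigma$. Then $(P,\hat MP)$ has exactly the law obtained by drawing independent factors $\varrho_i\sim n_i\nu/\chi^2_{n_i\nu}$, one for each class, and then sampling class $i$ from $N(\mu_i,\varrho_i\Sigma)$.
\end{corollary}

\begin{proof}
Here $K^{-1}$ is diagonal with independent $\chi^2_\nu/\nu$ entries. In both models, $V(K)$ is distributed as $\Diag(\varrho_i/n_i)$.
\end{proof}

\subsection{Error Analysis}

From now on $k=2$. Fix $L\ge4$. Let $\Theta(s,v)$ be the set of all $(\mu_1,\mu_2,\Sigma,K)$ such that
\begin{itemize}
\item $\|\beta\|$ and the eigenvalues of $\Sigma$ lie in $[1/L,L]$;
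\item $\beta$ has at most $s$ nonzero entries;
\item $V(K)\preceq vI$.
\end{itemize}
The letters $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line. We measure the error in a direction by
\[
\Loss(y)=\Big\|\frac y{\|y\|}-\frac\beta{\|\beta\|}\Big\|^2,
\]
with the convention $0/\|0\|=0$.

A test observation is $x_0=\mu_\ell+\omega\Sigma^{1/2}z_0$. The label $\ell$ is uniform on $\{1,2\}$, $z_0$ is standard normal, and $\omega>0$ has any fixed law. These three are independent of each other and of $X$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fisher's rule is the Bayes rule for every value of $\omega$, so the Bayes error is $F(\Delta/2)$, where
\[
\Delta^2=\beta^T\Sigma\beta,\qquad F(x)=\E\,\Phi(-x/\omega).
\]
We write $\Exc(f)$ for the error probability of a classifier $f$, averaged over $X$, minus the Bayes error.

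\begin{theorem}\label{thm:upper}
There is a choice of $C_0$, depending only on $L$, such that for all $s\ge1$ and $v>0$, and at every point of $\Theta(s,v)$, RZVD satisfies
\[
\E\Loss(\hat y)\le C\,\frac pd\,\psi,\qquad \Exc(f_{\hat w})\le C\Big(\frac mp+\psi\Big).
\]
\end{theorem}

The bounds are affine in $v$, so they can be averaged over a random $K$. For $t_\nu$ data this gives the Gaussian estimation rate, even when the observations have no mean.

\begin{corollary}
Suppose that the observations are independent multivariate $t_\nu$, with $\Sigma$ and $\beta$ as in $\Theta(s,v)$. If $n_1=n_2\ge2$, $n\nu\ge8$, and $p\ge2n$, then
\[
\E\Loss(\hat y)\le C\,\frac{s\log p}n,\qquad \Exc(f_{\hat w})\le C\Big(\frac np+\frac{s\log p}n\Big),
\]
where $C$ does not depend on $\nu$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} given $K$, with $v=\tr V(K)$. By the proof of Corollary~\ref{cor:t}, $\E v=2\nu/(n\nu/2-2)\le8/n$. Also $m\ge n/2$ and $p/d\le2$.
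\end{proof}

We prove Theorem~\ref{thm:upper} by showing that a multiple $b$ of $\beta$ nearly solves $Qb=u$. This takes a concentration bound for $Q$ and an exact identity for its mean. Both must remain accurate when $m$ or $d$ is much smaller than $p$. Put $r=\min\{m,d\}$, and note that
\begin{equation}\label{eq:r}
md/p\le r\le2md/p.
\end{equation}
We will use three published facts.
\begin{itemize}
\item[(F1)] If $O$ is Haar distributed on $SO(p)$ and $\varphi$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(|\varphi(O)-\E\varphi(O)|>t)\le2e^{-cpt^2}$ \cite[Theorem 5.17]{Meckes}.
\item[(F2)] With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times a'$ standard Gaussian matrix with $a\le a'$ lie within $\sqrt a+t$ of $\sqrt{a'}$ \cite[Theorem II.13]{DS}.
\item[(F3)] With probability at least $1-Ce^{-cm}$, the matrix $H$ satisfies, for all $h\in\R^p$,
\[
\frac{\|Hh\|}{\sqrt m}\ge\frac14\|\Sigma^{1/2}h\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac{\log p}m}\,\|h\|_1
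\]
\cite[Theorem 1]{RWY}.
\end{itemize}

\begin{lemma}\label{lem:conc}
We have $\E Q\preceq L^2(m/p)I$ and $\E P\preceq L^2(d/p)I$. For unit vectors $a,a'$ and $t\ge1$, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:conc}
|a^T(Q-\E Q)a'|\le C(\sqrt{rt}+t)/p .
\end{equation}
Consequently, $\E|a^T(Q-\E Q)a'|\le C\sqrt r/p$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:law} we may write $\Range(Q)=\Sigma^{1/2}OS$, where $S$ is a fixed $m$-dimensional subspace and $O$ is Haar distributed on $SO(p)$. If the columns of $G$ are an orthonormal basis of $OS$, then
\[
Q=\Sigma^{1/2}G(G^T\Sigma G)^{-1}G^T\Sigma^{1/2}\preceq L\,\Sigma^{1/2}GG^T\Sigma^{1/2}.
\]
Since $\E GG^T=(m/p)I$, the bound on $\E Q$ follows. The bound on $\E P$ follows in the same way from $\Range(P)=\Sigma^{-1/2}OS^\perp$.

Let $Q'$ correspond to another rotation $O'$. A unit vector $\Sigma^{1/2}Oz$ with $z\in S$ has $\|z\|\le\sqrt L$, so it lies within $L\|O-O'\|$ of $\Sigma^{1/2}O'z$. Hence $\|(I-Q')Q\|\le L\|O-O'\|$, and likewise with $Q$ and $Q'$ exchanged. Because $Q-Q'=Q(I-Q')-(I-Q)Q'$, the function $\varphi(O)=\|Qa\|$ is $2L$-Lipschitz. Now
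\[
\varphi^2-\E\varphi^2=2(\E\varphi)(\varphi-\E\varphi)+(\varphi-\E\varphi)^2-\operatorname{Var}\varphi,\qquad \E\varphi\le L\sqrt{m/p}.
\]
By (F1), $|a^T(Q-\E Q)a|\le C(\sqrt{mt}+t)/p$ with probability at least $1-2e^{-t}$. Since $P-\E P=-(Q-\E Q)$, the same argument for $\|Pa\|$ gives this bound with $d$ in place of $m$. Polarization yields \eqref{eq:conc}, and integrating the tail yields the last claim.
\end{proof}

The next lemma is an exact counterpart of the known approximation $\E Q\approx\Sigma(\Sigma+\kappa I)^{-1}$, for a suitable scalar $\kappa$; see, e.g., \cite{DLLM}. It holds for all $1\le m<p$.

\begin{lemma}\label{lem:identity}
Let $\tau=\tr(Q\Sigma^{-1})$. Then
\begin{equation}\label{eq:identity}
d\,(\E Q)\Sigma^{-1}=\E[\tau P]+\E[Q\Sigma^{-1}P].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be skew-symmetric and $A=\Omega\Sigma^{-1}$. Then $A\Sigma+\Sigma A^T=0$, so $e^{tA}$ preserves $N(0,\Sigma)$. The orthogonal projection $Q_t$ onto $e^{tA}\Range(Q)$ therefore has the same law as $Q$. Its derivative in $t$ is uniformly bounded, and equals $PAQ+QA^TP$ at $t=0$. Differentiating $\E Q_t$ gives
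\[
\E[P\Omega\Sigma^{-1}Q]=\E[Q\Sigma^{-1}\Omega P].
\]
Fix $a\in\R^p$ and take $\Omega=\Omega_j=e_ja^T-ae_j^T$. Apply both sides to $e_j$ and sum over $j$. Since $PQ=0$ and $\tr P=d$,
\[
\sum_jP\Omega_j\Sigma^{-1}Qe_j=-\tau Pa,\qquad
\sum_jQ\Sigma^{-1}\Omega_jPe_j=Q\Sigma^{-1}Pa-d\,Q\Sigma^{-1}a .
\]
Equating the expectations proves \eqref{eq:identity}.
\end{proof}

The identity tells us which multiple of $\beta$ to aim for. Define $b=(d/\E\tau)\beta$. Since $m/L\le\tau\le Lm$, we have $c\,d/m\le\|b\|\le C\,d/m$.

\begin{lemma}\label{lem:event}
There are $C_0,c_0>0$, depending only on $L$, with the following property. If $(p/d)\psi\le c_0$, then with probability at least $1-Cp^{-2}$,
\begin{gather}
2\|u-Qb\|_\infty\le\gamma\le C\sqrt{\frac{d\,\psi}{p\,s}},\label{eq:e1}\\
\|Qh\|^2\ge c\,\frac mp\|h\|^2\quad\text{whenever }\|h\|_1\le4\sqrt s\,\|h\|,\label{eq:e2}\\
\|Qb\|^2\le C\frac mp\|b\|^2,\qquad \|P(\hat\mu_1+\hat\mu_2-\mu_1-\mu_2)\|_\infty\le C\sqrt{v\log p}.\label{eq:e3}
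\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:r}, the hypothesis implies $s\log p\le c_0r$. We take $c_0\le1$ small enough that each probability of the form $e^{-cr}$ below is at most $p^{-2}$. By Theorem~\ref{thm:law}, $u=P\delta+Pg$, where $g\sim N(0,v_1\Sigma)$ is independent of $P$ and $0<v_1\le2v$.

We start with the mean of $Qb-P\delta$. Applying \eqref{eq:identity} to $\delta$ gives
\[
\E[Qb-P\delta]=\frac{\E[\tau(P-\E P)]\delta+\E[Q\Sigma^{-1}P]\delta}{\E\tau}.
\]
By Lemma~\ref{lem:conc} and $\|\delta\|\le L^2$, entry $j$ of the first term in the numerator is at most $Cm\sqrt r/p$ in absolute value. Entry $j$ of the second is at most $L(\E\|Qe_j\|^2\,\E\|P\delta\|^2)^{1/2}\le C\sqrt{md}/p$. Hence
\begin{equation}\label{eq:bias}
\|\E[Qb-P\delta]\|_\infty\le C\sqrt d/p\le C\sqrt{d/(pm)}.
\end{equation}

Next, $Qb-P\delta=Q(b+\delta)-\delta$ and $\|b+\delta\|\le Cp/m$. Apply \eqref{eq:conc} with $t=3\log p$ to the normalizations of the $2p+2$ pairs $(e_j,b+\delta)$, $(e_j,e_j)$, $(\delta,\delta)$, and $(b,b)$. The right side of \eqref{eq:conc} is then at most $C\sqrt{r\log p}/p\le Cr/p$. Using \eqref{eq:r}, \eqref{eq:bias}, and the bounds on $\E P$ and $\E Q$, we find that with probability at least $1-Cp^{-2}$,
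\[
\|Qb-P\delta\|_\infty\le C\sqrt{\frac{d\log p}{pm}},\quad
\max_jP_{jj}\le C\frac dp,\quad \|P\delta\|^2\le C\frac dp,\quad \|Qb\|^2\le C\frac mp\|b\|^2 .
\]

Condition on such a $P$. Entry $j$ of $Pg$ is normal with variance at most $Lv_1P_{jj}$. Also $\|Pg\|^2$ is stochastically smaller than $Lv_1\chi^2_d$. Finally, $\|u\|^2$ is at least $v_1/L$ times a noncentral $\chi^2_d$ variable, which is stochastically larger than a central one. By the Gaussian and chi-squared tail bounds, outside an event of probability $Cp^{-2}$,
\[
\|Pg\|_\infty\le C\sqrt{v_1d\log p/p},\qquad c\,v_1d\le\|u\|^2\le C(v_1d+d/p).
\]
It follows that
\[
\|u-Qb\|_\infty\le C\sqrt{\log p/p}\,\big(\|u\|+\sqrt{d/m}\big),
\]
with $C$ independent of $C_0$. Taking $C_0=2C$ proves the first inequality in \eqref{eq:e1}. The upper bound on $\|u\|$ proves the second.

By (F2), $\|H\|^2\le9Lp$ with probability at least $1-2e^{-p/2}$. Since $H=HQ$, this gives $\|Qh\|^2\ge\|Hh\|^2/(9Lp)$. Now \eqref{eq:e2} follows from (F3) and $s\log p\le c_0m$, for $c_0$ small enough.

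Given $P$, the last vector in \eqref{eq:e3} has centered normal entries of variance at most $2Lv$, by Theorem~\ref{thm:law}. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The loss is bounded, so for the first claim we may assume that $(p/d)\psi\le c_0$. Since $p^{-2}\le\psi$, it is enough to work on the event of Lemma~\ref{lem:event}. We follow the usual argument for the lasso \cite{BRT}. Put $\zeta=u-Qb$. Then
\[
\Gamma(y)=\tfrac12\|Q(y-b)\|^2-\zeta^Ty+\gamma\|y\|_1-\tfrac12\|Qb\|^2 .
\]
This is coercive by \eqref{eq:e1}, so a minimizer exists. Let $h=\hat y-b$, and let $S$ be the support of $b$. The inequality $\Gamma(\hat y)\le\Gamma(b)$ gives
\[
\|Qh\|^2+\gamma\|h_{S^c}\|_1\le3\gamma\|h_S\|_1 .
\]
Hence $\|h\|_1\le4\sqrt s\|h\|$, and \eqref{eq:e2} yields $\|h\|\le C\gamma\sqrt s\,p/m$. By \eqref{eq:e1} and $\|b\|\ge c\,d/m$,
\begin{equation}\label{eq:h}
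\Loss(\hat y)\le4\|h\|^2/\|b\|^2\le C(p/d)\psi .
\end{equation}

For the second claim, put $\eta=m/p+\psi$. We may assume that $\eta$ is below a small constant, so that $p/d\le2$ and the preceding argument applies. Since $\hat w-b=Ph-Qb$, the bounds \eqref{eq:e3} and \eqref{eq:h} give $\|\hat w-b\|^2\le C\eta\|b\|^2$. Define
\[
\alpha=\frac{\hat w^T\delta}{2\|\Sigma^{1/2}\hat w\|},\qquad
t=\frac{\hat y^TP(\hat\mu_1+\hat\mu_2-\mu_1-\mu_2)}{2\|\Sigma^{1/2}\hat w\|}.
\]
Given $X$, the error probability of $f_{\hat w}$ is $\frac12F(\alpha-t)+\frac12F(\alpha+t)$. The ratio $2\alpha/\Delta$ is the cosine of the angle between $\Sigma^{1/2}\hat w$ and $\Sigma^{1/2}b$, and $c\le\Delta\le C$. Therefore $0\le\Delta/2-\alpha\le C\eta$. Moreover, $\|\hat y\|_1\le C\sqrt s\|b\|$, so \eqref{eq:e3} gives $t^2\le Csv\log p\le C\eta$.

Because $z\phi(z)\le1$ and $z^3\phi(z)\le1$ for $z>0$, we have $|F'(x)|\le1/x$ and $|F''(x)|\le1/x^2$ for $x>0$, whatever the law of $\omega$. For small $\eta$ we have $\alpha-|t|\ge\Delta/4$. Taylor's theorem then bounds the conditional excess error by $C(\Delta/2-\alpha+t^2)\le C\eta$.
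\end{proof}

\section{Minimax Optimality}\label{sec:lower}

Projecting onto $\Null(W)$ discards $m$ coordinates of each class mean and of the test observation. We now show that, in the worst case over $K$, no method can make use of them.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:exact}
Fix $\Delta>0$, $v>0$, and any law of $\omega$. On the set of parameters with $\Sigma=I$, $\|\mu_1-\mu_2\|=\Delta$, and $V(K)=vI$, the ZVD rule $f_u$ has constant error probability, and no classifier has a smaller worst-case error probability.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p$ exceed an absolute constant, and let $1\le m<p$, $2\le s\le\sqrt p$, $v>0$, and $\omega\equiv1$. Then
\[
\inf_{y}\sup_{\Theta(s,v)}\E\Loss(y)\ge c\min\Big\{1,\frac pd\,\psi\Big\},\qquad
\inf_{f}\sup_{\Theta(s,v)}\Exc(f)\ge c\min\Big\{1,\frac mp+\psi\Big\},
\]
where the infima are over all estimators $y(X)$ and all classifiers $f(X,x_0)$. If $K$ is any fixed, known matrix with $V(K)=vI$, both minimax risks are still at least $c\min\{1,\psi\}$.
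\end{theorem}

By the last statement, when $p\ge2n$, RZVD estimates the direction at the best rate available to a method that is told $K$, for each such $K$ separately.

Both theorems rest on a reduction to a smaller experiment. Given $(\delta,\Sigma)$, draw independently a matrix $H$ as in Theorem~\ref{thm:law}, vectors $g\sim N(0,2v\Sigma)$ and $g'\sim N(0,v\Sigma/2)$, and $(\ell,\omega,z_0)$. Let $P$ be the projection onto $\Null(H)$, and define
\[
\T=\big(H,\ P(\delta+g)\big),\qquad
\T'=\big(\T,\ P(\pm\delta/2+\omega\Sigma^{1/2}z_0-g')\big),
\]
where the sign is positive if $\ell=1$ and negative if $\ell=2$. By Theorem~\ref{thm:law}, whenever $V(K)=vI$, the triple $\T'$ has the law of $\big(H,u,P(x_0-\frac12(\hat\mu_1+\hat\mu_2))\big)$, jointly with $\ell$. Write $\bar\mu=(\mu_1+\mu_2)/2$. The proof of the next lemma is an averaging argument of Hunt--Stein type \cite{LR}.

\begin{lemma}\label{lem:reduce}
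Fix a prior on $(\delta,\Sigma)$ and a bounded loss that depends only on the decision and on $(\delta,\Sigma,\ell)$. For any procedure based on $X$, the supremum of its prior-averaged risk, over $\bar\mu\in\R^p$ and $K$ with $V(K)=vI$, is at least the Bayes risk based on $\T$. The same holds with $(X,x_0)$ and $\T'$ in place of $X$ and $\T$.
\end{lemma}

\begin{proof}
Let the columns of $U_0$ be a basis of $\Range(Y)^\perp$. For $\Lambda\in\R^{2\times m}$, with rows $\lambda_1,\lambda_2$, put
\[
K_\Lambda=vYY^T+(Y\Lambda+U_0)(Y\Lambda+U_0)^T .
\]
The matrix $A=[Y,\ Y\Lambda+U_0]$ is invertible, $K_\Lambda=A\Diag(vI_2,I_m)A^T$, and $A^{-1}Y=[I_2,\ 0]^T$. Hence $V(K_\Lambda)=vI$. Under $K_\Lambda$ we can realize the data as
\[
X=Y\hat M+U_0H,\qquad \hat\mu_{1,2}=\bar\mu+g'\pm\tfrac12(\delta+g)+H^T\lambda_{1,2}.
\]
For a procedure based on $X$ alone, put $x_0=\bar\mu+g'$ as an auxiliary variable. In either case, the vectors $P(\hat\mu_i-x_0)$ are functions of the reduced observation, $\T$ or $\T'$. So $(X,x_0)$ is a fixed function of the reduced observation and of
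\[
R=\big(x_0,\ Q(\hat\mu_1-x_0),\ Q(\hat\mu_2-x_0)\big).
\]
We have $R=R_0+\rho$, where $R_0=(\bar\mu,H^T\lambda_1,H^T\lambda_2)$ and $\rho$ does not involve $\bar\mu$ or $\Lambda$. Both terms lie in $\R^p\times\Range(Q)\times\Range(Q)$.

Now draw the entries of $\bar\mu$ and $\Lambda$ from $N(0,\kappa^2)$, independently of everything else. Given all the other variables, $R_0$ is $\kappa$ times a nondegenerate Gaussian vector on this product space, and $\rho$ is constant. The total variation distance between the conditional laws of $R$ and $R_0$ thus tends to zero as $\kappa\to\infty$. By dominated convergence, replacing $R$ by $R_0$ changes the average risk by $o(1)$. But $R_0$ can be simulated from $H$, so the modified procedure is a randomized procedure based on the reduced observation. Its risk is at least the Bayes risk. Since a supremum dominates an average, the lemma follows.
\end{proof}

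With this reduction in hand, Theorem~\ref{thm:exact} follows from a computation that is classical for the nearest centroid rule with independent samples; cf.\ \cite{DG}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\T'=(H,u,y)$. The rule $f_u$ decides according to the sign of $u^Ty$. Its error does not depend on $\bar\mu$ or $K$, and by rotation invariance it depends on $\delta$ only through $\Delta$.

Let $\delta$ be uniform on the sphere of radius $\Delta$. Given $H$, the vector $\theta=P\delta$ is spherically symmetric in $\Null(H)$. Given also $\|\theta\|$, $\omega$, and $\ell$, the density of $(u,y)$ is a factor free of $\ell$ times the average, over the direction of $\theta$, of
\[
\exp\Big\{\theta^T\Big(\frac u{2v}\pm\frac y{2\omega^2+v}\Big)\Big\}.
\]
This average is a nondecreasing function of the norm of the vector in parentheses. That norm is larger for the sign that agrees with $u^Ty$, whatever the values of $\|\theta\|$ and $\omega$. Hence $f_u$ is a Bayes rule based on $\T'$, and Lemma~\ref{lem:reduce} finishes the proof.
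\end{proof}

For Theorem~\ref{thm:lower} we need a family of sparse directions that are hard to tell apart. The construction is standard.

\begin{lemma}\label{lem:fano}
Under the hypotheses of Theorem~\ref{thm:lower}, there are $(s-1)$-sparse unit vectors $a_1,\dots,a_J$, orthogonal to $e_1$, with $0\le a_i^Ta_j\le\frac12$ for $i\ne j$, that have the following property. Let $I_0>0$ and
\begin{equation}\label{eq:eps}
\epsilon^2=\min\Big\{\frac1{16},\ \frac{s\log p}{64\,I_0}\Big\}.
\end{equation}
If $J$ laws all have Kullback--Leibler divergence at most $I_0\epsilon^2+1$ from one reference law, then every test among them has average error probability at least $\frac12$.
\end{lemma}

\begin{proof}
Among the coordinates $2,\dots,p$, choose $s-1$ disjoint blocks of size $q=\lfloor(p-1)/(s-1)\rfloor\ge\sqrt p$. A word in $\{1,\dots,q\}^{s-1}$ selects one coordinate in each block, and we give those coordinates the value $(s-1)^{-1/2}$. A Hamming ball of radius $(s-1)/2$ contains at most $2^{s-1}q^{(s-1)/2}$ words. Greedy selection therefore gives $J\ge(\sqrt q/2)^{s-1}$ words at mutual distance at least $(s-1)/2$. For $p\ge256$ we get $\log J\ge\frac1{16}s\log p$, so that $I_0\epsilon^2\le\frac14\log J$. By Fano's inequality, the average error is at least $1-(\frac14\log J+1+\log2)/\log J$, which exceeds $\frac12$ for large $p$.
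\end{proof}

Put $\beta_j=e_1+\epsilon a_j$ and $\bar\beta_j=\beta_j/\|\beta_j\|$. Then $\|\bar\beta_j-e_1\|\le\epsilon$, and $\|\bar\beta_i-\bar\beta_j\|\ge\epsilon/2$ for $i\ne j$. We have
\begin{equation}\label{eq:three}
\frac pd\,\psi=s\log p\,\Big(\frac{pv}d+\frac1m+\frac1d\Big),
\end{equation}
and we will treat the three terms separately. The third is the least obvious, because it persists even when $v$ is tiny and $m$ is large. It arises because the unknown $\Sigma$ acts as noise in $P\delta=P\Sigma\beta$.

\begin{lemma}\label{lem:wishart}
Suppose that $d\le m$ and $p\ge8$. Let $\Sigma=GG^T/(16p)$, where $G$ is a $p\times16p$ standard Gaussian matrix, and let $\delta=\Sigma\bar\beta_j$. Then $\T$ is a fixed function of a larger observation whose laws, for $j=1,\dots,J$, have Kullback--Leibler divergence at most $17d\epsilon^2+1$ from one reference law.
\end{lemma}

\begin{proof}
Write $q=16p$ and $\beta=\bar\beta_j$. Take independent standard normal vectors $z_1,\dots,z_{m+1}\in\R^q$. Realize the rows of $H$ as $Gz_i/\sqrt q$ for $i\le m$, and put $g=\sqrt{2v/q}\,Gz_{m+1}$. Apply Gram--Schmidt to the $z_i$ in order and complete the result to an orthogonal matrix $O$. Write $GO=[G_1,g_*,G_2]$, with blocks of $m$, $1$, and $q-m-1$ columns. The blocks are standard Gaussian and independent of each other and of the $z_i$.

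Both $H$ and $g$ are functions of $\Xi=(z_1,\dots,z_{m+1},G_1,g_*)$, and $P$ is the projection onto $\Range(G_1)^\perp$. Hence
\[
qP\delta=Pg_*g_*^T\beta+PG_2G_2^T\beta .
\]
Let $\chi=\|G_2^T\beta\|$, so that $\chi^2\sim\chi^2_{q-m-1}$. Since $(I-\beta\beta^T)G_2$ is independent of $G_2^T\beta$, the law of $G_2G_2^T\beta$ given $(\Xi,\chi)$ is $N(\chi^2\beta,\chi^2(I-\beta\beta^T))$.

We take $(\Xi,\chi,qP\delta/\chi)$ as the larger observation. The law of $(\Xi,\chi)$ does not depend on $j$, and the last component has conditional law
\[
N(A\beta,\ P-P\beta\beta^TP),\qquad A=\chi P+Pg_*g_*^T/\chi .
\]
For the reference law, replace this by $N(Ae_1,P)$. On $\Range(P)$, the first covariance matrix has one eigenvalue $\|Q\beta\|^2$ and all others equal to one. The divergence is therefore at most
\[
\tfrac12\E\|A(\beta-e_1)\|^2+\tfrac12\E\log\|Q\beta\|^{-2}.
\]
The variables $P$, $g_*$, and $\chi$ are independent, and $\E P=(d/p)I$. So the first term is at most
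\[
\Big(\frac{qd}p+\frac{d+2}{q-m-3}\Big)\epsilon^2\le17d\epsilon^2 .
\]
Also $\|Q\beta\|^2$ has the $\mathrm{Beta}(m/2,d/2)$ law, so $\E\|Q\beta\|^{-2}=(p-2)/(m-2)\le3$. By Jensen's inequality, the second term is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two families with Fisher directions $\beta_j$:
\begin{itemize}
\item[(I)] $\Sigma=I$ and $\delta=\beta_j$;
\item[(II)] $\Sigma^{-1}=A_j^TA_j$ and $\delta=e_1$, where $A_j=I+\epsilon e_1a_j^T$.
\end{itemize}
Both are admissible for $\epsilon\le\frac14$. In (II), $\det\Sigma=1$ and $\tr\Sigma=p+\epsilon^2$. The reference parameter for both is $\Sigma=I$, $\delta=e_1$.

\emph{Estimation.} An estimate can have loss below $\epsilon^2/16$ for at most one $j$. Whenever Lemma~\ref{lem:fano} applies, the loss is therefore at least $\epsilon^2/16$ with average probability at least $\frac12$.

First fix $K$ with $V(K)=vI$, and take $\bar\mu=0$. By Theorem~\ref{thm:law}, observing $X$ amounts to observing $(\tilde M,H)$. The divergences from the reference are $\epsilon^2/(4v)$ in (I) and $(m+2)\epsilon^2/2$ in (II). Taking $I_0=1/(4v)$ and $I_0=2m$ in \eqref{eq:eps} gives the lower bounds $c\min\{1,vs\log p\}$ and $c\min\{1,s\log p/m\}$. Together they give $c\min\{1,\psi\}$.

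Now let $K$ be unknown, and apply Lemma~\ref{lem:reduce} to the indicator of $\{\Loss\ge\epsilon^2/16\}$. In (I), the divergence for the observation $\T$ is
\[
\E\|P(\beta_j-e_1)\|^2/(4v)=\epsilon^2d/(4pv).
\]
This gives the lower bound $c\min\{1,(pv/d)s\log p\}$.

If $d\le m$, use the prior of Lemma~\ref{lem:wishart}, with $j$ uniform and $I_0=17d$. By (F2), the eigenvalues of $\Sigma$ lie in $[\frac14,\frac94]$ except with probability $2e^{-p/2}\le\frac14$. So the supremum over $\Theta(s,v)$ of $\Pr(\Loss\ge\epsilon^2/16)$ is at least $\frac14$, which gives the lower bound $c\min\{1,s\log p/d\}$. If $d>m$, this bound already follows from (II). In view of \eqref{eq:three}, the first claim is proved.

\emph{Classification.} Again fix $K$ and take $\bar\mu=0$. For a decision rule $f$ on $\R^p$, let $\mathcal E_j(f)$ be its excess error at the $j$th member of (I) or (II). This is the integral, over the set where $f$ disagrees with the sign of $\beta_j^Tx$, of half the absolute difference of the two class densities. If $\phi_p$ is the standard normal density on $\R^p$, the integrand is
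\[
\phi_p(Ax)\,e^{-\Delta^2/8}\,|\sinh(\beta_j^Tx/2)|,
\]
with $A=I$ in (I) and $A=A_j$ in (II). In both cases $\|Ax\|^2\le\|x\|^2+(\beta_j^Tx)^2$. The integrand is thus at least $c\,\phi_p(x)|\beta_j^Tx|$ wherever $|\beta_j^Tx|\le1$.

For $i\ne j$, consider the set of $x$ satisfying
\[
|a_i^Tx|\le1,\quad |a_j^Tx|\le1,\quad (a_i-a_j)^Tx\ge\tfrac12,\quad
\big|x_1+\tfrac\epsilon2(a_i+a_j)^Tx\big|\le\tfrac\epsilon8 .
\]
Its standard Gaussian measure is at least $c\epsilon$, because $x_1$ is independent of $(a_i^Tx,a_j^Tx)$ and $0\le a_i^Ta_j\le\frac12$. On this set, $\beta_i^Tx$ and $-\beta_j^Tx$ both lie in $[\epsilon/8,1]$. Hence $\mathcal E_i(f)+\mathcal E_j(f)\ge c\epsilon^2$ for every $f$. A trained classifier can therefore have conditional excess error below $c\epsilon^2/2$ for at most one $j$. Lemma~\ref{lem:fano}, with the divergences already computed for fixed $K$, gives the lower bound $c\min\{1,\psi\}$.

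It remains to obtain the term $m/p$ when $K$ is unknown. Apply Lemma~\ref{lem:reduce} with the prior concentrated at $\Sigma=I$, $\delta=e_1$. Even if $g$ and $g'$ are revealed, $\T'$ carries information on $\ell$ only through $P(\pm e_1/2+z_0)$. The Bayes error based on $\T'$ is thus at least $\E\,\Phi(-\|Pe_1\|/2)$, and
\[
\E\,\Phi\big(-\tfrac12\|Pe_1\|\big)-\Phi\big(-\tfrac12\big)\ge\frac{\phi(1/2)}4\,\E\big(1-\|Pe_1\|^2\big)=\frac{\phi(1/2)}4\cdot\frac mp .
\]
Combining the two bounds proves the second claim.
\end{proof}

\subsection{Commentary}

The two rates differ because a classifier needs a threshold as well as a direction. Sparsity lets us recover the direction of $\beta$ from projected data. It says nothing about $Q\bar\mu$, which the matrices $K_\Lambda$ conceal. This is why RZVD relaxes the constraint $Ww=0$ for estimation and restores it for classification.

The matrices $K_\Lambda$ describe latent factors that are strongly confounded with the labels. We do not claim that the factor $p/d$ or the term $m/p$ is necessary when the observations are known to be independent. The proof of Lemma~\ref{lem:reduce} also applies when $m\ge p$. In that case $P=0$, and no classifier improves on a coin toss in the worst case. Protection against arbitrary dependence is therefore possible only when $W$ is singular.

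Corollary~\ref{cor:t} gives a mechanism for the experiment described in the introduction. For ZVD on the raw data, 25 Cauchy observations per class are equivalent to 25 Gaussian observations with covariance multiplied by a random factor of mean $25/23$. The corollary does not predict the exact figures in \cite{AH}. That paper standardizes the features, takes its penalty weights from the diagonal of $W$, and rounds small coefficients to zero, and each of these steps breaks the exact invariance.

\section{Conclusions}

We have identified a problem for which zero-variance discriminant analysis is optimal: discrimination when the covariance among observations is unknown and unrestricted. Projection onto $\Null(W)$ turns sample means into generalized least squares estimates, and the components it discards cannot be used in the worst case. ZVD is exactly minimax in the balanced isotropic case, and RZVD attains the minimax rates for sparse estimation and classification for all $1\le m<p$.

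Several questions remain. Our rates assume that $\Sigma$ is well conditioned and that $Z$ is Gaussian, and it would be useful to allow a few large eigenvalues and subgaussian entries. We have determined the sparse rates only up to constants and for two classes. It is also open whether the original nonconvex problem \eqref{eq:szvd}, suitably tuned, can attain the classification rate of Theorem~\ref{thm:lower}.

\end{document}
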